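# Resolving Ambiguous Dynamic Treatment Regimes: A Persistence Threshold for Latent Markov Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saghafian (2021) evaluates dynamic treatment regimes against a cloud of causal models, on the grounds that observational data cannot reveal the dynamics of a hidden, time-varying confounder. We ask when the data can reduce this cloud to one model. The confounder is a finite Markov chain whose transitions depend on treatment. It is measured by a noisy test, possibly binary, whose distribution depends only on the current state. The physician may use the entire latent and observed history. We assume that the state changes with probability at most $1/\tau$ per period, that the test distributions of different states are at least $\gamma$ apart, and that observable cohorts differ in their mix of states and treatments with strength $\sigma$. For a test with $m$ outcomes, we prove that unlimited follow-up identifies the model within this class once $\tau\gamma^2\ge C\sigma^{-1}(m+\log(1/\sigma))$, where $C$ is absolute. The number of states need not be known, and the test needs no rank condition. Ambiguity shrinks geometrically with follow-up, and polynomially many patients per cohort suffice to approach the oracle gain at every pessimism level. The exponent of $\gamma$ is sharp: with a binary test, $\sigma=1/12$, and $\tau\gamma^2$ of order $1/\log^2(1/\gamma)$, even the sign of a treatment effect can remain unidentified forever.

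## 1. Introduction

Chronic care, education, and social programs all involve repeated decisions about a subject whose condition is measured imperfectly. Dynamic Treatment Regimes (DTRs) formalize such decisions (Robins 1986, Murphy 2003). Learning them from observational records is difficult, because whoever made the recorded decisions often knew more than the records show.

Saghafian (2021) addresses this problem through Ambiguous DTRs (ADTRs). In that framework, the patient follows a Partially Observable Markov Decision Process (POMDP), and the behavior policy may depend on the whole latent and observed history. Regimes are compared over a cloud of POMDPs by $\alpha$-maximin expected utility ($\alpha$-MEU). The cloud is an input, and ambiguity is taken to be unavoidable. This leaves open when the data can rule out the wrong members of the cloud, so that a decision-maker can match an oracle who knows the true model.

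Existing identification results for confounded POMDPs restrict the physician. The proximal approach lets treatment depend on the current latent state but not on past tests or treatments, and it imposes rank or bridge conditions (Tennenholtz et al. 2020, Nair and Jiang 2021, Shi et al. 2022, Bennett and Kallus 2024). A physician who reacts to a test result is thus excluded. Xu et al. (2023) rely instead on an instrument at each decision. Sensitivity analysis and partial identification give bounds (Namkoong et al. 2020, Tan 2023, Alvarez and Ferrando 2026). Distinct test distributions and nonsingular transitions can replace a full-rank test when there are no actions (Alexandrovich et al. 2016) or when actions are known to be randomized (Shaw et al. 2026).

The work closest to ours is that of Bonhomme et al. (2025). They characterize the moment conditions that remain valid under unrestricted feedback in panels of fixed length with a time-invariant latent variable. With binary outcomes, such conditions can fail to exist (Bonhomme et al. 2023). A similar obstacle arises here. With two treatments, a binary test, and three or more states, every finite follow-up typically leaves a whole neighborhood of models compatible with the data (Proposition 3).

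We show that long follow-up overcomes this obstacle if the confounder persists for longer than it takes to diagnose. Diagnosis takes about $\gamma^{-2}$ tests, and a state lasts at least $\tau$ periods on average. Our analysis has three steps.

1. For large $\tau\gamma^2$, we build a bounded function of the patient's future record that estimates the current state. Its bias vanishes geometrically with follow-up *under every behavior policy* (Proposition 1).
2. Under a relevance condition on observable cohorts, we use this proxy to identify the model among all persistent and separated models (Theorem 1). We also obtain a finite-sample bound on the gain loss of $\alpha$-MEU regimes (Theorem 2).
3. We construct studies that satisfy the relevance condition, have $\tau\gamma^2$ smaller by only a squared logarithm, and remain ambiguous forever (Theorem 3).

Accurate diagnosis alone does not explain the positive result. The analyst cannot date a change of state exactly, while the physician can react to it at once. Substituting a classifier for the state therefore leaves a bias that additional patients do not remove. Indeed, without relevance, identification can fail however persistent the state is (Proposition 3).

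Several of our tools have familiar origins. The proxy begins with the matrix correction for misclassification (see Kuroki and Pearl 2014), and its analysis uses Lindeberg's replacement argument. Physician preference is an established instrument (Brookhart et al. 2006). The lower bound combines moment matching (as in Wu and Yang 2020) with the output-nulling idea of geometric control (Basile and Marro 1969).

## 2. The Framework

Distributions are row vectors, $e_i$ is the $i$th unit row vector, and $\mathbf 1$ is a column of ones. We write $|\cdot|$ for the $\ell_1$ norm and $\|M\|$ for the largest $\ell_1$ norm of a row of $M$. The symbol $\triangleq$ marks a definition.

The treatment set $\mathcal A$ and the set $\mathcal O$ of test results are finite, with $|\mathcal A|\ge2$ and $m\triangleq|\mathcal O|\ge2$. A *model* $\theta$ consists of a finite state set $\mathcal S$, transition matrices $(P_a)_{a\in\mathcal A}$, and a matrix $Q$ whose row $Q_s$ is the test distribution in state $s$.

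A patient has a baseline record $Z$, which may name the physician. The joint distribution of $Z$ and the initial state $S_1$ is arbitrary. Let $\mathcal F_t$ be generated by $Z$, $S_1,\dots,S_t$, $O_2,\dots,O_t$, and $A_1,\dots,A_{t-1}$. The model specifies that
$$
\Pr(S_{t+1}=s,\ O_{t+1}=o\mid \mathcal F_t,A_t)=P_{A_t}(S_t,s)\,Q_s(o). \tag{1}
$$
A *behavior policy* is any rule for drawing $A_t$ given $\mathcal F_t$. With follow-up $T$, we observe $(Z,A_1,O_2,\dots,A_{T-1},O_T)$. This is the latent-state setting of Saghafian (2021), specialized to a test whose distribution does not depend directly on treatment. The true model is $\theta^*=(\mathcal S^*,P^*,Q^*)$.

**Definition 1 (Compatibility).** A model is *compatible with follow-up* $T\le\infty$ if some distribution of $(Z,S_1)$ and some behavior policy make it reproduce the distribution of the observed record.

**Definition 2 (Persistence and Separation).** For $\gamma\in(0,2]$ and a positive integer $\tau$, the class $\mathcal C(\gamma,\tau)$ contains all models, with any finite number of states, such that
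$$
P_a(s,s)\ge 1-1/\tau\quad\text{for all }a,s,\qquad |Q_s-Q_{s'}|\ge\gamma\quad\text{for all }s\ne s'.
$$

**Definition 3 (Relevance).** Fix a time $t_0\geq1$ and put $t_1\triangleq t_0+\tau$. A *cohort* is an event of positive probability determined by the observed record at $t_0$. Cohorts $B_1,\dots,B_N$ are *$\sigma$-relevant*, for $\sigma\in(0,1]$, if the matrix
$$
\Lambda_{i,(s,a)}\triangleq\frac1\tau\sum_{t=t_0}^{t_1-1}\Pr(S_t=s,\ A_t=a\mid B_i),\qquad (s,a)\in\mathcal S^*\times\mathcal A,
$$
has a left inverse of norm at most $1/\sigma$.

**Remark 1 (Sources of Relevance).** Suppose that physician $z$ sees patients in every state and prescribes $a$ with probability $b_z(a\mid s)$. Suppose also that $[b_z(a\mid s)]_{z,a}$ has rank $|\mathcal A|$ for each $s$. Group patients by physician and by the state that best fits their early tests. If $t_0$ is large, $\tau\ge t_0$, and jump probabilities are a small multiple of $1/\tau$, then $\Lambda$ is close to a fixed block-diagonal matrix of full column rank. Thus $\sigma$ does not deteriorate as $\tau$ grows. Patients need not be assigned to physicians at random.

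No external variable is needed if prescriptions change as rarely as states and every pair $(S_1,A_1)$ can occur. Grouping by $A_1$ and the early tests then makes $\Lambda$ close to the identity.

To compare models, we identify their states through the test. We call $\theta\in\mathcal C(\gamma,\tau)$ *matched* to $\theta^*\in\mathcal C(\gamma,\tau)$ if every row of $Q^*$ is within $\gamma/8$ of a row of $Q$. Separation makes this correspondence unique and injective. We then regard $\mathcal S^*$ as a subset of $\mathcal S$, pad the rows of $P_a^*$ with zeros, and set
$$
d_P\triangleq\tau\max_{a,\ s\in\mathcal S^*}|P_a(s,\cdot)-P^*_a(s,\cdot)|,\qquad
d_Q\triangleq\frac1\gamma\max_{s\in\mathcal S^*}|Q_s-Q_s^*|,\qquad d(\theta)\triangleq d_P+d_Q.
$$
For an unmatched model, $d(\theta)\triangleq\infty$.

A *regime* $\lambda$ chooses treatments, possibly at random, from past treatments and tests. Equation (1) continues to hold under it. For a discount factor $\beta\in[0,1)$, its gain is
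$$
\Gamma(\lambda)\triangleq\mathbb E^\lambda\sum_{t\ge1}\beta^{t-1}g(Q_{S_t},A_t,O_{t+1}).
$$
The known function $g$ takes values in $[0,1]$ and is $(1/\gamma)$-Lipschitz in its first argument. This form covers observed outcomes, as well as scores attached to latent states through their test profiles.

We use three conditions.

- **(C1)** $\theta^*\in\mathcal C(\gamma,\tau)$.
- **(C2)** There are $\sigma$-relevant cohorts $B_1,\dots,B_N$.
- **(C3)** $\tau\ge\ell/\rho$, where $\rho\triangleq\sigma/1000$ and $\ell\triangleq\lceil2048\,\gamma^{-2}(m+\log(1/\rho))\rceil$.

Condition (C3) holds whenever $\tau\gamma^2\ge C\sigma^{-1}(m+\log(1/\sigma))$ for a suitable absolute constant $C$. Our constants are large, and we have not optimized them.

## 3. Analyzing ADTRs via Policy-Free State Proxies

### 3.1. A Backward Recursion

Fix a candidate $\theta\in\mathcal C(\gamma,\tau)$, and let $\hat q_t\triangleq\ell^{-1}\sum_{j=1}^\ell e_{O_{t+j}}$. For a distribution $q$ on $\mathcal O$, let $\chi_s(q)$ equal one if $|q-Q_s|\le\gamma/4$ and zero if $|q-Q_s|\ge\gamma/2$, with linear interpolation in between. Define
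$$
F(q)\triangleq\sum_s\chi_s(q)\,e_s,\qquad G(q)\triangleq\sum_s\chi_s(q)\,\frac{q-Q_s}{\gamma}.
$$
The map $F$ classifies a block of tests, and $G$ measures the block's offset from the nearest candidate profile.

For $\psi\in\{F,G\}$ and $0\le j\le\ell$, define a matrix $U^\psi_{t,j}$ as follows. Its row $s$ is the mean of $\psi(\hat q_t)$ when $O_{t+1},\dots,O_{t+j}$ are held fixed and the other $\ell-j$ tests are redrawn independently from $Q_s$. The matrix $U^\psi\triangleq U^\psi_{t,0}$ is deterministic. For a sequence $V=(V_t)$ of row vectors, put
$$
Y_t^\psi(V)\triangleq\psi(\hat q_t)-V_tU^\psi-\sum_{j=1}^{\ell}V_{t+j}\big(I-P_{A_{t+j-1}}^{-1}\big)U^\psi_{t,j-1}. \tag{2}
$$
The sum accounts for changes of state inside the block.

We define the *state proxy* $W$ by setting $W_t\triangleq0$ for $T-\ell<t\le T$ and solving $Y_t^F(W)=0$ backward in time:
$$
W_t\triangleq\Big[F(\hat q_t)-\sum_{j=1}^{\ell}W_{t+j}\big(I-P_{A_{t+j-1}}^{-1}\big)U^F_{t,j-1}\Big](U^F)^{-1}. \tag{3}
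$$
This computation uses only $\theta$ and the observed record. It involves no treatment probabilities.

**Proposition 1 (Policy-Free State Proxy).** *Suppose that (C1) and (C3) hold, and let $\theta\in\mathcal C(\gamma,\tau)$. The inverses in (3) exist, and $|W_t|\le4$. If $\theta$ is matched, then under every behavior policy and for all $t\le T$,*
$$
\big|\mathbb E[W_t\mid\mathcal F_t]-e_{S_t}\big|\le40\rho\,d(\theta)+2^{-\lfloor(T-t)/\ell\rfloor}\quad a.s.
$$

At the true model, the bias vanishes geometrically with follow-up. At a wrong matched model, the remaining bias is only a small multiple of that model's error. A wrong model therefore cannot conceal its error by distorting its own proxy.

### 3.2. A Discrepancy for Screening Models

Let $T\ge t_1+\ell$ be finite, and put $r_T\triangleq2^{\,1-\lfloor(T-t_1)/\ell\rfloor}$. With sums over $t_0\le t<t_1$, define
$$
M^0\triangleq\frac1\tau\sum_t 1\Big\{\min_s|\hat q_t-Q_s|>\frac\gamma{16}\Big\},\qquad
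M^Q\triangleq\frac1\tau\sum_tY_t^G(W),\qquad
M^P\triangleq\sum_t\big(W_{t+1}P_{A_t}^{-1}-W_t\big).
$$
These statistics detect missing states, wrong test distributions, and wrong transitions, respectively. Writing $\mathbb E_i$ for expectation given $B_i$, set
$$
\Psi(\theta)\triangleq\max_{i\le N}\ \max\big\{\mathbb E_iM^0-2\rho,\ |\mathbb E_iM^Q|,\ |\mathbb E_iM^P|\big\}.
$$

**Proposition 2 (Discrepancy and Model Error).** *Suppose that (C1) and (C3) hold, and let $\theta\in\mathcal C(\gamma,\tau)$.*

*(i) If $d(\theta)\le1/32$, then $\Psi(\theta)\le3d(\theta)+6r_T$ for any cohorts.*

*(ii) Under (C2), $\Psi(\theta)\ge\frac\sigma4\min\{d(\theta),1\}-6r_T$.*

## 4. Learning with a Screened Cloud

Suppose that we have $n$ independent records and a finite cloud $\mathcal M\subset\mathcal C(\gamma,\tau)$ of models with at most $k$ states. The cloud need not contain the truth. Let $n_0$ be the smallest number of sampled patients in any of the cohorts. For $\delta\in(0,1)$, put
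$$
\xi\triangleq24\sqrt{2\big(k+m+\log(4N|\mathcal M|/\delta)\big)/n_0}.
$$

**Algorithm 1 (Screened $\alpha$-MEU Learning).**

1. For each $\theta\in\mathcal M$, run (3) on every record.
2. Compute $\hat\Psi(\theta)$ by replacing each $\mathbb E_i$ with the average over cohort $i$.
3. Retain $\mathcal M_n\triangleq\{\theta\in\mathcal M:\hat\Psi(\theta)\le\min_{\mathcal M}\hat\Psi+2\xi\}$.
4. For each retained $\theta$, let $\hat x_\theta$ be a probability vector nearest to the sample mean of $W_1$. Let $\Gamma_\theta(\lambda)$ be the gain under $\theta$ with initial distribution $\hat x_\theta$.
5. For a pessimism level $\alpha\in[0,1]$, return a regime $\hat\lambda_\alpha$ that maximizes
$$
\alpha\min_{\theta\in\mathcal M_n}\Gamma_\theta(\lambda)+(1-\alpha)\max_{\theta\in\mathcal M_n}\Gamma_\theta(\lambda).
$$

A maximizer exists because the set of regimes is compact in the product topology and discounted gains are continuous.

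## 5. Performance Analyses: Theoretical Results

Our main result shows that ambiguity disappears within $\mathcal C(\gamma,\tau)$. Competing models may have any number of states and any behavior policy, and they need not satisfy relevance. All proofs are in Appendix A.

**Theorem 1 (Identification).** *Suppose that (C1)–(C3) hold, and let $\theta\in\mathcal C(\gamma,\tau)$.*

*(i) If $\theta$ is compatible with a finite follow-up $T\ge t_1+\ell$, then*
$$
\min\{d(\theta),1\}\le\frac{96}{\sigma}\,2^{-\lfloor(T-t_1)/\ell\rfloor}.
$$

*(ii) If $\theta$ is compatible with unlimited follow-up, then it equals $\theta^*$ after relabeling states and deleting states that no policy reaches. The distribution of $S_1$ given $Z$ is also the true one. Hence, the gain of every regime is identified.*

Let $\Gamma^*$ denote the gain under the true model and the true initial distribution.

**Theorem 2 (Gain Loss Relative to the Oracle).** *Suppose that (C1)–(C3) hold, that $T\ge t_1+\ell$, and that Algorithm 1 uses the cohorts in (C2). Put*
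$$
\Delta\triangleq\frac{48}\sigma\Big(\min_{\theta\in\mathcal M}d(\theta)+r_T+\xi\Big).
$$
*With probability at least $1-\delta$, the following statements hold whenever $\Delta<1$.*

*(i) Every $\theta\in\mathcal M_n$ satisfies $d(\theta)\le\Delta$.*

*(ii) Simultaneously for all $\alpha\in[0,1]$,*
$$
\sup_\lambda\Gamma^*(\lambda)-\Gamma^*(\hat\lambda_\alpha)\le\frac{5\Delta}{(1-\beta)^2}.
$$

Suppose that the truth has at most $k$ states. A standard covering argument gives a cloud with $\min_{\mathcal M}d\le u$ and $\log|\mathcal M|=O\big(k(k|\mathcal A|+m)\log(4/(\gamma u))\big)$, for any $u\in(0,1)$. Accuracy $\Delta$ is therefore reached with
$$
n_0=\tilde O\Big(\frac{k(k|\mathcal A|+m)}{\sigma^2\Delta^2}\Big),\qquad T=t_1+O\Big(\ell\log\frac2{\sigma\Delta}\Big),
$$
where $\tilde O$ hides logarithms. This is a guarantee on sample size. We do not claim polynomial running time for searching the cloud or for planning.

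## 6. When Ambiguity Is Unavoidable

We next show that the exponent of $\gamma$ in (C3) cannot be improved.

**Theorem 3 (Permanent Ambiguity).** *For all sufficiently small $\gamma$, let*
$$
K\triangleq\lceil6\log_2(1/\gamma)\rceil,\qquad\tau\triangleq\lfloor1/(120K^2\gamma^2)\rfloor.
$$
*There are models $\theta_\kappa\in\mathcal C(\gamma,\tau)$, $|\kappa|\le1/200$, with two treatments, $K+3$ states, and a common binary test. There is also a study generated by $\theta_0$ with the following properties.*

*(i) The initial state is recorded, and (C2) holds with $\sigma=1/12$.*

*(ii) Every $\theta_\kappa$ is compatible with unlimited follow-up, through a behavior policy whose treatment probabilities are within $80|\kappa|$ of the true ones.*

*(iii) We have $d(\theta_\kappa)=|\kappa|$. For a fixed zero–one gain attached to the latent states, the long-run average gain of always using treatment 2, minus that of always using treatment 1, is $\kappa/2$ under $\theta_\kappa$.*

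Thus, for a binary test and fixed $\sigma\le1/12$, persistence of order $\gamma^{-2}$ guarantees identification, while persistence of order $\gamma^{-2}/\log^2(1/\gamma)$ does not. The range of treatment effects in (iii) does not shrink with $\gamma$. By (ii), arbitrarily weak confounding leaves the sign of the effect unidentified. Theorem 3 is a worst-case statement, and particular models below the threshold may still be identified.

Our last result explains the need for long follow-up and for a condition such as relevance.

**Proposition 3 (Follow-Up and Relevance).** *Suppose that $Z$ is finite, that $S_1$ has full support given $Z$, and that the true model has $k$ states and positive entries.*

*(i) Let $(|\mathcal A|-1)k\ge|\mathcal A|m-1$. For Lebesgue-almost every such model, every behavior policy with positive treatment probabilities, and every finite $T$, all sufficiently close $k$-state models are compatible with follow-up $T$.*

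*(ii) Let $P_1^*$ be nonsingular, and let all treatments follow a single rule $b(a\mid S_t)>0$. Then every stochastic matrix sufficiently close to $P_1^*$ is the treatment-1 transition matrix of a model that has test matrix $Q^*$ and is compatible with unlimited follow-up.*

In part (ii), the whole alternative model tends to $\theta^*$ as its treatment-1 matrix tends to $P_1^*$. Both parts therefore apply within $\mathcal C(\gamma,\tau)$ when $\theta^*$ satisfies the inequalities of Definition 2 strictly.

## 7. Conclusion

For latent Markov confounders with separated test distributions and relevant cohorts, ambiguity can be removed when states last longer than they take to diagnose. Long records then identify the causal model within this class, and the cost of choosing any particular pessimism level vanishes as data accumulate and the cloud is refined. When persistence is smaller by a squared logarithm, the direction of a treatment effect can remain unknown forever.

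Three questions remain open: closing the logarithmic gap, allowing treatment to affect the test directly, and obtaining constants small enough for short clinical panels.

## Appendix A: Proofs

### A.1. Preliminary Bounds

Assume (C1) and (C3), and fix $\theta\in\mathcal C(\gamma,\tau)$. Since $\|P_a-I\|\le2/\tau\le1/2$,
$$
\|P_a^{-1}\|\le2,\qquad\|I-P_a^{-1}\|\le4/\tau. \tag{4}
$$

The sets $\{\chi_s>0\}$ are disjoint. Hence $F$ and $G$ have norm at most one and are $(4/\gamma)$-Lipschitz. On each ball $\{|q-Q_s|\le\gamma/4\}$ they are affine, with linear parts $D_F\triangleq0$ and $D_G\triangleq I/\gamma$.

Let $\bar q$ be the empirical distribution of $\ell$ independent tests, which need not be identically distributed. Hoeffding's inequality and a union bound over the subsets of $\mathcal O$ give
$$
\Pr\big(|\bar q-\mathbb E\bar q|>\gamma/32\big)\le2^me^{-\ell\gamma^2/2048}\le\rho. \tag{5}
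$$
In particular, $\|U^F-I\|\le2\rho$, so $\|(U^F)^{-1}\|\le2$.

We will use the following coupling. Given $\mathcal F_t$, draw $\ell$ independent tests from $Q^*_{S_t}$ in advance, and use the $j$th as $O_{t+j}$ whenever $S_{t+j}=S_t$. This respects (1) under every behavior policy. The probability of any change of state in these $\ell$ periods is at most $\ell/\tau\le\rho$. Therefore,
$$
\Pr\big(|\hat q_t-Q^*_{S_t}|\le\gamma/32\mid\mathcal F_t\big)\ge1-2\rho. \tag{6}
$$

Write $X_t\triangleq e_{S_t}$ and $d\triangleq d(\theta)$.

**Lemma 1 (Residuals at the True States).** *If $\theta$ is matched, then for $\psi\in\{F,G\}$,*
$$
\big|\mathbb E[Y_t^\psi(X)\mid\mathcal F_t]-(Q^*_{S_t}-Q_{S_t})D_\psi\big|\le10\rho d.
$$

*Proof.* Abbreviate $U_j\triangleq U^\psi_{t,j}$. Since $X_{t+\ell}U_\ell=\psi(\hat q_t)$, telescoping in (2) gives
$$
Y_t^\psi(X)=\sum_{j=1}^\ell X_{t+j}(U_j-U_{j-1})+\sum_{j=1}^\ell\big(X_{t+j}P^{-1}_{A_{t+j-1}}-X_{t+j-1}\big)U_{j-1}.
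$$
Given $\mathcal F_{t+j-1}$ and $A_{t+j-1}=a$, the $j$th term of the second sum has mean $X_{t+j-1}(P_a^*-P_a)P_a^{-1}U_{j-1}$. Its norm is at most $2d_P/\tau$. The second sum thus contributes at most $2\rho d_P$.

For the first sum, condition also on $S_{t+j}=s$. Draw $\tilde O_{j+1},\dots,\tilde O_\ell$ independently from $Q_s$, and put
$$
y\triangleq\frac1\ell\Big(\sum_{i<j}e_{O_{t+i}}+\sum_{i>j}e_{\tilde O_i}\Big),\qquad
J_j\triangleq\sum_o\big(Q_s^*(o)-Q_s(o)\big)\,\psi(y+e_o/\ell).
$$
The $j$th term has the same conditional mean as $J_j$. The weights in $J_j$ sum to zero and have norm at most $\gamma d_Q$. The values of $\psi$ in $J_j$ differ from one another by at most $8/(\gamma\ell)$. Hence $|J_j|\le4d_Q/\ell$ always.

Suppose that $S_t=\dots=S_{t+j}=s$. Under the coupling, each point $y+e_o/\ell$ is then within $2/\ell\le\gamma/32$ of one empirical distribution of $\ell$ independent tests. That distribution consists of the $j-1$ tests drawn in advance and $\ell-j+1$ draws from $Q_s$, so its mean is within $\gamma/8$ of $Q_s$.

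By (5), with probability at least $1-2\rho$ given $\mathcal F_t$, the state does not change and all these points lie within $\gamma/4$ of $Q_s$. On that event, $J_j=(Q^*_{S_t}-Q_{S_t})D_\psi/\ell$. Off that event, the two sides differ by at most $5d_Q/\ell$. Summing over $j$ gives an error of at most $10\rho d_Q$. $\square$

### A.2. Proof of Proposition 1

The inverses exist by Section A.1. By (3) and (4),
$$
|W_t|\le2+8\rho\max_{1\le j\le\ell}|W_{t+j}|.
$$
Since $8\rho\le1/2$, backward induction gives $|W_t|\le4$.

Let $b_t$ be the essential supremum of $|\mathbb E[W_t-X_t\mid\mathcal F_t]|$. The coefficient of $V_{t+j}$ in (2) is $\mathcal F_{t+j}$-measurable and has norm at most $4/\tau$. For $t\le T-\ell$, subtract $Y_t^F(W)=0$ from $Y_t^F(X)$ and take conditional expectations. Lemma 1 and the tower property give
$$
b_t\le2\Big(10\rho d+4\rho\max_{1\le j\le\ell}b_{t+j}\Big)\le20\rho d+\frac12\max_{1\le j\le\ell}b_{t+j}.
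$$
Also, $b_t=1$ for $T-\ell<t\le T$. Backward induction proves the claim. $\square$

### A.3. Proof of Proposition 2

First suppose that $\theta$ is matched. For $t\le t_1+\ell$, Proposition 1 gives $b_t\le b\triangleq40\rho d+r_T$. Let $H^Q$ and $H^P$ be the matrices whose rows, indexed by $(s,a)\in\mathcal S^*\times\mathcal A$, are
$$
(Q_s^*-Q_s)/\gamma\qquad\text{and}\qquad\tau\big(P_a^*(s,\cdot)-P_a(s,\cdot)\big)P_a^{-1}.
$$
Then $\|H^Q\|=d_Q$. Since $\|P_a\|=1$ and $\|P_a^{-1}\|\le2$, we also have $d_P\le\|H^P\|\le2d_P$.

Each $B_i$ belongs to $\mathcal F_{t_0}$. Replacing $W$ by $X$ in $M^Q$ therefore changes its cohort mean by at most $(1+4\rho)b$. By Lemma 1, $\mathbb E_iM^Q$ is within $10\rho d+2b$ of row $i$ of $\Lambda H^Q$.

Next, write
$$
M^P=W_{t_1}-W_{t_0}-\sum_{t=t_0}^{t_1-1}W_{t+1}\big(I-P_{A_t}^{-1}\big). \tag{7}
$$
By (4), replacing $W$ by $X$ changes the cohort mean by at most $6b$. After the replacement, (1) and the original expression for $M^P$ show that the mean is row $i$ of $\Lambda H^P$. Thus,
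$$
|\mathbb E_iM^Q-(\Lambda H^Q)_i|\le240\rho d+6r_T,\qquad|\mathbb E_iM^P-(\Lambda H^P)_i|\le240\rho d+6r_T. \tag{8}
$$

*Part (i).* If $d\le1/32$, then (6) gives $\mathbb E_iM^0\le2\rho$. Since $\|\Lambda\|=1$, (8) gives $\Psi\le2d+240\rho d+6r_T\le3d+6r_T$.

*Part (ii).* Relevance gives $\|\Lambda H\|\ge\sigma\|H\|$ for every matrix $H$. For a matched model, (8) yields
$$
\Psi\ge\sigma d/2-240\rho d-6r_T\ge\sigma d/4-6r_T.
$$
For an unmatched model, some $Q_s^*$ is farther than $\gamma/8$ from every row of $Q$. Fix a treatment $a$. Relevance gives a cohort $i$ with $\Lambda_{i,(s,a)}\ge\sigma$. By (6), $\mathbb E_iM^0\ge\sigma(1-2\rho)$, and hence $\Psi\ge\sigma/2$. $\square$

### A.4. Proof of Theorem 1

The number $\Psi(\theta)$ depends only on $\theta$ and the observed distribution. If $\theta$ is compatible, we can compute it as though $\theta$ had generated the data. Proposition 2(i), which does not require relevance, then gives $\Psi(\theta)\le6r_T$. Proposition 2(ii), applied to the actual process, gives $\min\{d,1\}\le48r_T/\sigma$. This proves (i).

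Letting $T\to\infty$ gives $d=0$. Thus $\theta$ agrees with $\theta^*$ on $\mathcal S^*$ and has no transition out of $\mathcal S^*$. Now apply Proposition 1 at $t=1$ to both processes. As $T\to\infty$, the observable quantity $\mathbb E[W_1\mid Z]$ converges to the conditional distribution of $S_1$ in each of them. These distributions therefore agree and are supported on $\mathcal S^*$. This proves (ii). $\square$

### A.5. Proof of Theorem 2

By (2), (4), and (7), each of $M^0$, $M^Q$, $M^P$, and $W_1$ has norm at most $24$. Given which patients belong to $B_i$, their records are independent draws from the distribution conditional on $B_i$.

Apply Hoeffding's inequality to the inner product of each statistic with each of at most $2^{k+m}$ sign vectors. There are at most $4N$ means to control per model. With probability at least $1-\delta$, all cohort means of $M^0,M^Q,M^P$ and the overall mean of $W_1$ are within $\xi$ of their expectations, for every $\theta\in\mathcal M$. We work on this event, on which $|\hat\Psi-\Psi|\le\xi$.

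Let $\theta^\circ$ minimize $d$ over $\mathcal M$. Since $\Delta<1$, we have $d(\theta^\circ)<1/48$. Every retained $\theta$ satisfies
$$
\Psi(\theta)\le\Psi(\theta^\circ)+4\xi\le3d(\theta^\circ)+6r_T+4\xi.
$$
Proposition 2(ii) gives $\min\{d(\theta),1\}\le\Delta$, which proves (i).

Let $x^*$ be the true distribution of $S_1$. Proposition 1 gives
$$
|\hat x_\theta-x^*|\le2(\xi+40\rho\Delta+r_T)\le\Delta.
$$
Fix a regime and couple its trajectories under $\theta$ and $\theta^*$. The initial states differ with probability at most $\Delta/2$. Each period adds at most $d_P/(2\tau)+\gamma d_Q/2\le\Delta$ to the probability of disagreement. While the trajectories agree, their immediate gains differ by at most $d_Q\le\Delta$.

The expected gains in period $t$ thus differ by at most $(t+3/2)\Delta\le5t\Delta/2$. Consequently,
$$
|\Gamma_\theta(\lambda)-\Gamma^*(\lambda)|\le\frac{5\Delta}{2(1-\beta)^2}
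$$
for every retained model and every regime. The same bound holds for the $\alpha$-MEU objective at every $\alpha$. Its maximizer loses at most twice this amount. $\square$

### A.6. Representing Behavior Policies

Fix a value of $Z$. For a history $h$ of treatment–test pairs, let $x_h(s)$ be the probability of $h$ together with current state $s$. Let $x_{h,a}(s)$ be the probability that, in addition, the next treatment is $a$. With $E_o\triangleq\operatorname{diag}(Q_s(o))_s$, equation (1) gives
$$
x_h=\sum_ax_{h,a},\qquad x_{h(a,o)}=x_{h,a}P_aE_o. \tag{9}
$$
Conversely, take any nonnegative solution of (9) whose initial vector is a distribution. It is generated by the behavior policy that chooses $a$ with probability $x_{h,a}(s)/x_h(s)$, defined arbitrarily where $x_h(s)=0$. To prove that another model is compatible, it therefore suffices to construct a nonnegative solution for that model with the same masses $x_h\mathbf 1$.

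### A.7. Proof of Theorem 3

**The models.** Put $\varepsilon\triangleq1/\tau$ and $w\triangleq2K\gamma$. Then $\varepsilon\ge30w^2$ and $2^{-K}\le\gamma^6\le\varepsilon^3$. Both $w$ and $\varepsilon$ tend to zero with $\gamma$.

The states are $+$, $-$, and the *inner* states $0,\dots,K$. The column $q$ of positive-test probabilities is
$$
q_\pm\triangleq\tfrac12\pm w,\qquad q_j\triangleq\tfrac12+j\gamma.
$$
For small $\gamma$, all its entries lie in $[1/4,3/4]$. Define rows $\mu,\nu$ and a column $f$ that vanish at $\pm$ and have inner entries
$$
\mu_j\triangleq2^{-K}\binom Kj,\qquad\nu_j\triangleq(-1)^j\mu_j,\qquad f_j\triangleq(-1)^j/4.
$$
Let $u\triangleq(e_++e_-+\mu)/3$, $v\triangleq e_+-e_-$, $\iota_1\triangleq1$, and $\iota_2\triangleq-1$. We have
$$
\nu\mathbf 1=\nu q=v\mathbf 1=vf=0,\qquad\nu f=1/4,\qquad vq=2w.
$$
The model $\theta_0$ has transitions
$$
P_a\triangleq(1-\varepsilon)I+\varepsilon(\mathbf 1u+\iota_afv).
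$$
The model $\theta_\kappa$ replaces $P_2$ by $P_2+\kappa\varepsilon\mathbf 1\nu$. All these models belong to $\mathcal C(\gamma,\tau)$, and $d(\theta_\kappa)=|\kappa|$.

Let the gain be the indicator of an even inner state. Under treatment 1, the inner part of the state distribution converges to $\mu/3$. Under treatment 2, it converges to $\mu/3+\kappa\nu$. The even entries of $\nu$ sum to $1/2$, which proves (iii).

**The study.** There are two sites, and $Z$ records the site and $S_1$. Every combination has positive probability. The first site always gives treatment 1. The second tosses a fair coin in each period. Take the values of $Z$ as cohorts, with $t_0=1$. Then
$$
\Lambda=\begin{pmatrix}J&0\\ \bar J/2&\bar J/2\end{pmatrix},\qquad
\Lambda^{-1}=\begin{pmatrix}J^{-1}&0\\-J^{-1}&2\bar J^{-1}\end{pmatrix},
$$
where $J$ and $\bar J$ average the powers $0,\dots,\tau-1$ of $P_1$ and of $(P_1+P_2)/2$, respectively. Their diagonal entries are at least $\tau^{-1}\sum_{t<\tau}(1-\varepsilon)^t\ge1-1/e$. Each inverse therefore has norm at most $1/(1-2/e)<4$, so $\|\Lambda^{-1}\|\le12$. This proves (i).

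**A behavior policy that conceals $\kappa$.** At the first site, the models agree. At the second, fix $S_1$, and multiply each vector in (9) by a factor of two for every treatment in its index. The first equation of (9) becomes an average. The true solution has $x_{h,a}=x_h$, and we write $p_h\triangleq x_h\mathbf 1$.

We seek a solution $x+n$ for $\theta_\kappa$. Start from $n_\emptyset=0$. Given $n_h$ with $n_h\mathbf 1=0$, set
$$
n_{h,a}\triangleq n_h+\iota_a(\omega_h\nu+\omega'_hv),\qquad
\omega_h\triangleq-\frac{2(1-\varepsilon)\,n_hq}{\varepsilon w},\qquad
\omega_h'\triangleq-\frac{\varepsilon\,n_hf}{1-\varepsilon}.
$$
These two vectors average to $n_h$ and have zero mass. After the transition, the difference from the true solution is
$$
\begin{aligned}
y_{h,a}&\triangleq n_{h,a}P_a+\kappa\varepsilon p_h1\{a=2\}\,\nu=(1-\varepsilon)n_h+c_{h,a}\nu+\tfrac14\varepsilon\omega_hv,\\
c_{h,a}&\triangleq(1-\varepsilon)\iota_a\omega_h+\kappa\varepsilon p_h1\{a=2\}.
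\end{aligned}\tag{10}
$$
The choice of $\omega_h$ gives $y_{h,a}\mathbf 1=y_{h,a}q=0$. Hence $n_{h(a,o)}\triangleq y_{h,a}E_o$ again has zero mass, and all observed probabilities are preserved. It remains to prove nonnegativity along every path.

**Two estimates.** Fix a path, and index its vectors by the number $t$ of completed treatment–test pairs. Let $L_{i,t}(z)$ be the Bernoulli likelihood, at parameter $z$, of the tests in pairs $i+1,\dots,t$. Let $\bar L_{i,t}$ be its maximum modulus on the complex disc $\mathbb D\triangleq\{z:|z-\frac12|\le w\}$.

Pair the positive and negative results as far as possible. A pair contributes $\frac14-(z-\frac12)^2$, and the unpaired factors are all maximized in modulus at the same point, either $q_+$ or $q_-$. Thus, for small $w$,
$$
\bar L_{i,t}\le\Big(\frac{1+4w^2}{1-4w^2}\Big)^{(t-i)/2}\max_\pm L_{i,t}(q_\pm)\le e^{5w^2(t-i)}\max_\pm L_{i,t}(q_\pm).
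$$
From any state, the true chain moves to each of $\pm$ with probability at least $\varepsilon/12$. It stays there with probability $1-2\varepsilon/3$ per period. Therefore,
$$
p_t\ge p_i\,\frac{\varepsilon}{12}\,(1-2\varepsilon/3)^{t-i}\max_\pm L_{i,t}(q_\pm).
$$
Since $(1-\varepsilon)/(1-2\varepsilon/3)\le e^{-\varepsilon/3}$ and $5w^2\le\varepsilon/6$, we obtain the first estimate:
$$
\sum_{i=0}^t(1-\varepsilon)^{t-i}\bar L_{i,t}\,p_i\le\frac{12p_t}\varepsilon\sum_{j\ge0}e^{-\varepsilon j/6}\le\frac{84p_t}{\varepsilon^2}. \tag{11}
$$

For a real polynomial $\phi$, the sum $\sum_j\nu_j\phi(q_j)$ equals, up to sign, $2^{-K}$ times a $K$th finite difference with step $\gamma$. The interval $[q_0,q_K]$ is at distance $K\gamma$ from the boundary of $\mathbb D$. Cauchy's inequality gives the second estimate:
$$
\Big|\sum_j\nu_j\phi(q_j)\Big|\le2^{-K}\gamma^K\frac{K!}{(K\gamma)^K}\max_{\mathbb D}|\phi|\le\varepsilon^3\max_{\mathbb D}|\phi|. \tag{12}
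$$

**The corrections stay small.** Put $\zeta\triangleq|\kappa|\varepsilon$. We show by induction that $|\omega_t|\le\zeta p_t$. This holds at $t=0$, where $\omega_0=0$. If it holds through $t$, then $|c_i|\le2\zeta p_i$ for $i\le t$. By (10), the inner entries of $y_t$ are
$$
y_t(j)=\sum_{i=0}^tc_i(1-\varepsilon)^{t-i}\nu_jL_{i,t}(q_j).
$$
Apply (12) to $\phi L_{i,t}$ and then use (11). This gives
$$
\Big|\sum_{j=0}^Ky_t(j)\phi(q_j)\Big|\le168\,\varepsilon\zeta p_t\max_{\mathbb D}|\phi|. \tag{13}
$$
Take $\phi(z)=(z-\frac12)^2-w^2$. It vanishes at $q_\pm$ and has modulus at most $2w^2$ on $\mathbb D$. Because $y_t\mathbf 1=y_tq=0$, the left side of (13) equals $|\sum_sy_t(s)q_s^2|=|n_{t+1}q|$. Since $p_{t+1}\ge p_t/4$, we conclude that, for small $\gamma$,
$$
|\omega_{t+1}|\le672\,w\zeta p_t\le\zeta p_{t+1}.
$$

**Nonnegativity.** At an inner state $j$,
$$
(x_tP_a)(j)=(1-\varepsilon)x_t(j)+\varepsilon p_t\mu_j/3.
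$$
Compare this with (10) and use $|c_t|\le2\zeta p_t$. Induction gives $|n_t(j)|\le6|\kappa|x_t(j)$.

For the states $\pm$, apply (13) to the affine function that equals one at one of $q_\pm$ and zero at the other. It has modulus at most one on $\mathbb D$. Since $y_t$ annihilates affine functions of $q$, we obtain, for small $\gamma$,
$$
|y_t(\pm)|\le168\varepsilon\zeta p_t\le\zeta p_t\le12|\kappa|\,(x_tP_a)(\pm).
$$
Hence $|n_t(s)|\le12|\kappa|x_t(s)$ at every state.

At $t=0$, no correction is made. For $t\ge1$, we have $x_t(j)\ge\varepsilon p_t\mu_j/12$ and $x_t(\pm)\ge\varepsilon p_t/48$. We also have $|\omega_t|\le\zeta p_t$ and $|\omega'_t|\le3\zeta p_t$. Therefore,
$$
|(\omega_t\nu+\omega_t'v)(s)|\le144|\kappa|\,x_t(s)\quad\text{for all }s.
$$
Since $156|\kappa|<1$, all vectors $x_h+n_{h,a}$ are nonnegative. The treatment probabilities they define differ from $1/2$ by at most $72|\kappa|/(1-12|\kappa|)\le80|\kappa|$. This proves (ii). $\square$

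### A.8. Proof of Proposition 3

We drop the stars and work within each value of $Z$.

*Part (i).* Consider the linear map
$$
\Phi_\theta:(u_a)_a\mapsto\Big(\sum_au_a,\ (u_aP_aQ)_a\Big)
$$
into the hyperplane $\{(y,(r_a)_a):y\mathbf 1=\sum_ar_a\mathbf 1\}$. The annihilator of its range consists of the tuples $(\varphi,(f_a)_a)$ with $\varphi=-P_aQf_a$ for all $a$. Hence $\Phi_\theta$ is onto the hyperplane if every $P_aQ$ has column rank $m$ and their column spaces meet only in the constants.

The hypothesis is equivalent to $|\mathcal A|(k-m)\ge k-1$, and it implies $k>m$. We can therefore choose $|\mathcal A|$ subspaces of dimension $m$ whose intersection is exactly the constants. For any stochastic $Q$ of rank $m$, real matrices $P_a$ with $P_a\mathbf 1=\mathbf 1$ can map its column space onto these subspaces. Thus, a minor that certifies surjectivity is a nonzero polynomial on the affine hull of the parameter set. It follows that $\Phi_\theta$ is onto for almost every $\theta$.

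Near such a $\theta$, the maps $\Phi_{\theta'}$ have uniformly bounded right inverses. Set $x'_\emptyset\triangleq x_\emptyset$. Recursively, set $x'_{h,a}\triangleq x_{h,a}+u_a$, where the right inverse is used to solve
$$
\sum_au_a=x'_h-x_h,\qquad u_aP'_aQ'=x_{h,a}(P_aQ-P'_aQ').
$$
All right sides have zero mass, so this system is solvable, and it preserves the observed probabilities at the next step. There are finitely many histories, and every $x_{h,a}$ is positive. Since $x'\to x$ as $\theta'\to\theta$, the solution is nonnegative for all sufficiently close $\theta'$.

*Part (ii).* Let $D_a\triangleq\operatorname{diag}(b(a\mid s))_s$. Given $P_1'$ near $P_1$, define
$$
R_1\triangleq P_1(P_1')^{-1},\qquad R_2\triangleq I-D_2^{-1}D_1(R_1-I),
$$
and let $R_a\triangleq I$ for the other treatments. Then $\sum_aD_aR_a=I$ and $R_a\mathbf 1=\mathbf 1$. The matrices $P_a'\triangleq R_a^{-1}P_a$ are stochastic when $P_1'$ is close enough to $P_1$.

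The vectors $x'_{h,a}\triangleq x_hD_aR_a$ sum to $x_h$ and satisfy $x'_{h,a}P_a'=x_{h,a}P_a$. Positivity of the model and of the initial distributions bounds the entries of $x_h/|x_h|$ away from zero, uniformly in $h$ and $Z$. Hence all $x'_{h,a}$ are nonnegative once every $R_a$ is close to $I$. $\square$

## References

Alexandrovich G, Holzmann H, Leister A (2016) Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103. arXiv:1404.4210.

Alvarez A, Ferrando SE (2026) Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

Basile G, Marro G (1969) Controlled and conditioned invariant subspaces in linear system theory. *J. Optim. Theory Appl.* 3.

Bennett A, Kallus N (2024) Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. *Oper. Res.* 72. arXiv:2110.15332.

Bonhomme S, Dano K, Graham BS (2023) Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

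Bonhomme S, Dano K, Graham BS (2025) Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Brookhart MA, Wang PS, Solomon DH, Schneeweiss S (2006) Evaluating short-term drug effects using a physician-specific prescribing preference as an instrumental variable. *Epidemiology* 17.

Kuroki M, Pearl J (2014) Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Murphy SA (2003) Optimal dynamic treatment regimes. *J. Roy. Statist. Soc. B* 65.

Nair Y, Jiang N (2021) A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.

Namkoong H, Keramati R, Yadlowsky S, Brunskill E (2020) Off-policy policy evaluation for sequential decisions under unobserved confounding. *NeurIPS*.

Robins J (1986) A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Saghafian S (2021) Ambiguous dynamic treatment regimes: A reinforcement learning approach. arXiv:2112.04571.

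Shaw S, Manderson T, Kessens C, Roy N (2026) Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930.

Shi C, Uehara M, Huang J, Jiang N (2022) A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*. arXiv:2111.06784.

Tan Z (2023) Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

Tennenholtz G, Mannor S, Shalit U (2020) Off-policy evaluation in partially observable environments. *AAAI*. arXiv:1909.03739.

Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Xu Y, Zhu J, Shi C, Luo S, Song R (2023) An instrumental variable approach to confounded off-policy evaluation. *ICML*. arXiv:2212.14468.
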